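\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}
\title{Chi-squared inference under general polynomial constraints: a global, finite-sample approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chi-squared calibration of Wald and minimum distance tests can fail by any amount when the constraints are nearly singular or the variables numerous. It is shown here that it can be restored, in finite samples, with no condition on rank, curvature or dimension. For any $m$ polynomial functions of a normal mean, a closed-form Wald ellipsoid is given which uses the ordinary $\chi^2_m$ critical value and has at least nominal coverage at every parameter value. In expectation, its covariance estimate is within a dimension-free factor of the true covariance. The two agree asymptotically if and only if the unbiased estimator is asymptotically normal, degenerate cases included. A companion result, free of tuning constants and not restricted to polynomials, gives a corrected minimum distance problem whose optimal value is stochastically at most $\chi^2_m$. Both rest on a reduction to a number of variables depending on $m$ alone. Unknown covariances and asymptotically normal estimators are also treated.
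\end{abstract}

\section{Introduction}

\subsection{Background}

Motivated by statistical applications, Albers, Critchley and Gower \cite{ACG} solved explicitly the problem of minimising $(x-t)'A(x-t)$ under one quadratic constraint. They stressed its intrinsic instability: an undetectable change in the data can alter the form of the problem and of its solution set. When $t$ is a normal estimate of an unknown $\mu$, and $A$ its inverse covariance, the minimum is the likelihood ratio statistic for the hypothesis that $\mu$ obeys the constraint. Instability then affects the inference, since the null distribution depends on the local form of the constraint at $\mu$, which the data cannot settle. This paper gives a calibration that is correct \textit{whichever} form applies, for any number of constraints of any degree.

At a regular point of $m$ constraints in $n$ variables, the minimum distance and Wald statistics are approximately $\chi^2_m$. Elsewhere, other limits arise \cite{Chernoff,Drton,DrtonXiao}. For the single constraint $x'x=0$, the first statistic is $\chi^2_n$. With several constraints, the second can diverge under the null hypothesis \cite{DRZ}.

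Several remedies are known. Andrews and Mikusheva \cite{AM} bound the minimum distance statistic using the maximal curvature of the null manifold. Their bound tends to $\chi^2_n$ as that curvature grows. Kline, Saggio and S{\o}lvsten \cite{KSS} apply it asymptotically to a quadratic form, after separating off a chosen number of leading eigenvalues. Bei and Navjeevan \cite{BN} treat one constraint with nonsingular Hessian. They give conditions for the $\chi^2_1$ critical value to be valid in two variables, and a separate procedure in general. Sturma, Drton and Leung \cite{SDL} restore asymptotic normality at singular points by using incomplete $U$-statistics, at a cost in variance. Koltchinskii and Zhilova \cite{KZ} obtain normal limits in growing dimension when the linear term dominates.

The approach taken here combines three properties: coverage is guaranteed in finite samples, no constant depends on $n$, and nothing is lost asymptotically whenever a normal approximation is correct. We know of no earlier procedure for polynomial constraints with all three.

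The main tool comes from convex geometry. Using Eldan's stochastic localisation \cite{Eldan}, Klartag \cite{Klartag} wrote the complex normal law as a mixture of low-rank normal laws centred on a given holomorphic variety, and deduced a chi-squared bound for the distance to that variety. Eldan, Koehler and Zeitouni \cite{EKZ} decomposed Ising models into rank-one models that preserve a given expectation. Theorem \ref{T:reduce} below combines these two ideas, and we claim no novelty for its mechanism. What is new is the inference built on it.

\subsection{Notation and conventions}

A prime denotes transposition. The Euclidean norm of the entries of a vector, matrix or tensor is $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. The operator norm of a matrix is $\|\cdot\|$. Symmetric matrices are ordered by $\preceq$ and $\prec$ in the usual way, and have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

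For a symmetric tensor $T$ of order $k$, $T[v]$ is its contraction with $v$ on one index, and $\|T\|:=\max_{|v|=1}|\langle T,v^{\otimes k}\rangle|$. An \textit{unfolding} of $T$ is its arrangement as an $n^i\times n^{k-i}$ matrix, $0<i<k$. The operator norm of any unfolding bounds $\|T\|$.

The tensor of $k$th derivatives of $g$ is $\nabla^kg$, and $\partial_v$ denotes differentiation along $v$. For vector-valued $g$, $\nabla g$ is the Jacobian and $g_u:=u'g$. We call $g$ \textit{irredundant} if no $g_u$ with $u\ne0$ is constant, and \textit{moderate} if it is continuous with $|g(x)|\le Ce^{C|x|}$ for some $C$.

The letters $Y$ and $Z$ denote standard normal vectors. Throughout, $m\ge1$, $d\ge2$ and $0<\alpha<1$ are fixed, and $c>0$ satisfies $\Pr(\chi^2_m\le c^2)=1-\alpha$.

\subsection{The general problem}

\begin{definition}\label{D:problem}
A \textit{problem} consists of a dimension $n$, an unknown $\mu\in R^n$, a known $\Omega\succ O$, and a known irredundant polynomial map $f:R^n\to R^m$ of degree at most $d$. Observing $t\sim\Nor(\mu,\Omega)$, we seek a confidence region for $\theta:=f(\mu)$. The set of all problems, over all $n$, is denoted by $\mathcal P_{m,d}$.
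\end{definition}

\begin{remark}
Irredundance involves no loss, since constant combinations are known. It places no restriction on the rank of $\nabla f$ at any point. A confidence region yields a test of any set of equality or inequality constraints on $\theta$.
\end{remark}

\begin{lemma}\label{L:unbiased}
The map $h(x):=\E f(x+\mathrm i\,\Omega^{1/2}Z)$ is a real, irredundant polynomial of degree at most $d$, and $\E h(t)=f(\mu)$ for all $\mu$. Every such polynomial $h$ arises from exactly one $f$.
\end{lemma}

\begin{proof}
This is classical. With $\Delta:=\sum\Omega_{ij}\partial_i\partial_j$, we have $h=e^{-\Delta/2}f$, while $\E h(t)=(e^{\Delta/2}h)(\mu)$. Both series terminate.
\end{proof}

The covariance matrix $\Sigma\succ O$ of $h(t)$ depends on $\mu$. We call the unavailable region $\{\vartheta:(h(t)-\vartheta)'\Sigma^{-1}(h(t)-\vartheta)<c^2\}$ the \textit{oracle ellipsoid}. Its observable replacement is as follows.

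\begin{definition}\label{D:ellipsoid}
For a polynomial map $g:R^n\to R^m$, let $\Gamma_k(g)$ be the $m\times m$ matrix function of $x$ with entries $\langle\nabla^kg_i,\Omega^{\otimes k}\nabla^kg_j\rangle/k!$. Put
\[
D:=\sum_{k=1}^d\Gamma_k(h),\qquad W:=\sum_{k=1}^d(-1)^{k-1}\Gamma_k(h),
\]
so that $D\succ O$ everywhere, by irredundance. Define $\delta\ge0$ by
\[
\delta^2:=\max_{v'\Omega^{-1}v=1}\ \tr\Big\{D^{-1}\sum_{k=1}^{d-1}\Gamma_k(\partial_vh)\Big\}.
\]
For $K>0$, let $\widehat\Sigma_K:=W+K\delta D$. The \textit{corrected Wald ellipsoid} is
\[
\mathcal E_K(t):=\{\vartheta\in R^m:(h(t)-\vartheta)(h(t)-\vartheta)'\prec c^2\,\widehat\Sigma_K(t)\}.
\]
\end{definition}

\begin{remark}
When $\widehat\Sigma_K(t)\succ O$, this is the oracle ellipsoid with $\widehat\Sigma_K(t)$ in place of $\Sigma$. Otherwise it is empty. Since $\delta^2$ is the largest eigenvalue of an $n\times n$ matrix, only differentiation and linear algebra are needed.
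\end{remark}

\subsection{Overview of paper}

The main result, Theorem \ref{T:main}, is that a single $K=K(m,d,\alpha)$ gives
\[
\Pr\{\theta\in\mathcal E_K(t)\}\ge1-\alpha\quad\text{for every problem in }\mathcal P_{m,d},
\]
and that $\widehat\Sigma_K(t)$ is asymptotically equivalent to $\Sigma$ exactly when $h(t)$ is asymptotically normal.

Sections \ref{S:affine} and \ref{S:reduce}: affine equivalence reduces $\Omega$ to $I$. Theorem \ref{T:reduce} then replaces $n$ variables by $r$, while preserving any $r$ expectations.

Section \ref{S:distance} preserves the expectation of $h$. This gives a minimum distance statistic stochastically at most $\chi^2_m$, for any moderate unbiased estimator (Theorem \ref{T:distance}), and simultaneous intervals with small explicit constants (Corollary \ref{C:explicit}).

Sections \ref{S:aux} and \ref{S:main} preserve, in addition, the unbiasedness of $W$ for $\Sigma$. Three auxiliary results lead to the main theorem. The last of them shows that the extra variables cost no degrees of freedom.

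Section \ref{S:stable} allows for unknown covariance and for non-normal data, and Section \ref{S:discussion} poses two open questions. Two examples are worked in the Appendix.

\section{Affine equivalence}\label{S:affine}

\begin{definition}
For nonsingular matrices $U$, $M$ and vectors $b$, $e$, put $x=U\tilde x+b$ and $\tilde f(\tilde x):=Mf(x)+e$. Transform $t$ and $\mu$ in the same way as $x$, so that $U\tilde\Omega U'=\Omega$. The two problems are called \textit{affinely equivalent}.
\end{definition}

\begin{proposition}\label{P:affine}
At corresponding points, $\tilde h=Mh+e$, $\tilde D=MDM'$, $\tilde W=MWM'$ and $\tilde\delta=\delta$. In particular, the event $\theta\in\mathcal E_K(t)$ is the same in both problems.
\end{proposition}

\begin{proof}
The first identity holds because $U\tilde\Omega^{1/2}Z\sim\Nor(0,\Omega)$. By the chain rule, $\tilde\Gamma_k(\tilde h)=M\Gamma_k(h)M'$ and $\tilde\Gamma_k(\partial_{\tilde v}\tilde h)=M\Gamma_k(\partial_vh)M'$, where $v=U\tilde v$. Finally, $\tilde v'\tilde\Omega^{-1}\tilde v=v'\Omega^{-1}v$.
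\end{proof}

We therefore take $\Omega=I$ until Section \ref{S:stable}. We remain free to arrange that $\Sigma=I$, or that $D=I$ at one chosen point.

\section{Dimension-reduced form}\label{S:reduce}

The next result is a real normal counterpart of \cite[Theorem 3.3]{Klartag} and \cite[Theorem 12]{EKZ}. We give a discrete proof that needs no stochastic calculus.

\begin{theorem}\label{T:reduce}
Let $t\sim\Nor(\mu,I_n)$ and let $g:R^n\to R^r$ be moderate. There is a random pair $(a,V)$, with $a\in R^n$ and $V$ an $n\times r$ matrix satisfying $\|V\|\le1$, such that, for $Y\sim\Nor(0,I_r)$ independent of it:
\begin{enumerate}
\item[(i)] $a+VY$ has the same law as $t$;
\item[(ii)] $\E\{g(a+VY)\mid a,V\}=\E g(t)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
If $n\le r$, take $a=\mu$ and $V=(I_n,O)$. Suppose $n>r$. For $a\in R^n$ and $O\preceq S\preceq I$, define the continuous functions
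\[
F(a,S):=\E g(a+S^{1/2}Z),\qquad H(a,S):=\E\{g(a+S^{1/2}Z)Z'\}.
\]
The null space of $H$ has codimension at most $r$, so it contains a unit vector $w$ with $w'Sw\ge\lambda_{r+1}(S)$. The set of such triples $(a,S,w)$ is closed, so the lexicographically least $w$ is a Borel function $w(a,S)$.

Fix $N>1$ and put $\varepsilon:=N^{-2/3}$. Let $\xi_0,\xi_1,\ldots$ be independent standard normal variables. Starting from $(a_0,S_0):=(\mu,I)$, put
\[
v_i:=S_i^{1/2}w(a_i,S_i),\qquad a_{i+1}:=a_i+\sqrt\varepsilon\,\xi_iv_i,\qquad S_{i+1}:=S_i-\varepsilon v_iv_i'.
\]
Then $O\preceq S_{i+1}\preceq S_i$, and averaging $\Nor(a_{i+1},S_{i+1})$ over $\xi_i$ gives $\Nor(a_i,S_i)$. Hence the mixture of the laws $\Nor(a_i,S_i)$ is $\Nor(\mu,I)$ for each $i$, and $F_i:=F(a_i,S_i)$ is a square-integrable martingale. Step $i<N$ lowers the trace by at least $\varepsilon\lambda_{r+1}(S_i)\ge\varepsilon\lambda_{r+1}(S_N)$, so that
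\begin{equation}\label{E:rank}
\lambda_{r+1}(S_N)\le n/(N\varepsilon)=nN^{-1/3}.
\end{equation}

Next, condition on $\xi_0,\ldots,\xi_{i-1}$ and write $w=w(a_i,S_i)$. Put $Z:=\sqrt\varepsilon\,\xi_iw+(I-\varepsilon ww')^{1/2}\tilde Z$, with $\tilde Z$ an independent standard normal vector, and
\[
\varphi(w'Z):=\E\{g(a_i+S_i^{1/2}Z)\mid w'Z\}.
\]
The part of $Z$ orthogonal to $w$ is independent of $(\xi_i,w'Z)$. Thus $F_{i+1}=\E\{\varphi(w'Z)\mid\xi_i\}$, where $w'Z$ and $\xi_i$ have correlation $\sqrt\varepsilon$. Let $\varphi_j$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Then $\varphi_0=F_i$ and $\varphi_1=H(a_i,S_i)w=0$. By Mehler's formula, the conditional mean of $|F_{i+1}-F_i|^2$ is
\[
\sum_{j\ge2}\varepsilon^j|\varphi_j|^2\le\varepsilon^2\int|g|^2\,d\Nor(a_i,S_i).
\]
Taking expectations and summing over $i$,
\begin{equation}\label{E:mean}
\E|F_N-\E g(t)|^2\le N\varepsilon^2\,\E|g(t)|^2=N^{-1/3}\,\E|g(t)|^2.
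\end{equation}

Since $\E|a_N-\mu|^2\le n$, a subsequence of the terminal pairs $(a_N,S_N)$ converges in law, as $N\to\infty$, to some $(a,S)$. For bounded continuous $\psi$, the integral $\int\psi\,d\Nor(a,S)$ is bounded and continuous in $(a,S)$, so the mixture is still $\Nor(\mu,I)$. By (\ref{E:rank}) and (\ref{E:mean}), almost surely $S$ has rank at most $r$ and $F(a,S)=\E g(t)$. Take for $V$ a Borel choice of $n\times r$ matrix with $VV'=S$.
\end{proof}

\begin{remark}
Geometrically, the law of $t$ is split into normal laws on flats of dimension at most $r$, none more dispersed than the original. The splitting depends on $\mu$, but it is used only in proofs and is never computed.
\end{remark}

\section{The corrected minimum distance problem}\label{S:distance}

In this section, $h:R^n\to R^m$ is any moderate map and $\theta:=\E h(t)$.

\begin{definition}
With $Y\sim\Nor(0,I_m)$, the \textit{corrected feasible set} for $\vartheta\in R^m$ is
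\[
X_\vartheta:=\{a\in R^n:\E h(a+VY)=\vartheta\text{ for some $n\times m$ matrix $V$ with }\|V\|\le1\}.
\]
The \textit{corrected minimum distance} is $L_\vartheta:=\inf\{|a-t|^2:a\in X_\vartheta\}$.
\end{definition}

\begin{theorem}\label{T:distance}
For every $n$, $\mu$ and moderate $h$,
\[
\Pr(L_\theta\le s)\ge\Pr(\chi^2_m\le s)\qquad(s\ge0),
\]
with equality when $h$ is affine of rank $m$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{T:reduce} with $g=h$, and take $t=a+VY$. Then $a\in X_\theta$, so that $L_\theta\le|VY|^2\le|Y|^2$. In the affine case, $X_\theta$ is a flat of codimension $m$ through $\mu$.
\end{proof}

\begin{corollary}\label{C:explicit}
Let $h$ be a polynomial of degree at most $d$. Put $M_k:=\E|Y-y|^k$, where $y\in R^m$ has length $c$, so that $M_2=m+c^2$. With probability at least $1-\alpha$, simultaneously for all $u\in R^m$,
\begin{equation}\label{E:scheffe}
|u'(h(t)-\theta)|\le c\,|\nabla h_u(t)|+\sum_{k=2}^d\frac{M_k}{k!}\,\|\nabla^kh_u(t)\|.
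\end{equation}
When $m=1$, $M_k$ may be replaced by $\E(Y+c)^k$. If $h$ is instead any $C^2$ map with bounded second derivatives, (\ref{E:scheffe}) holds with the sum replaced by $\frac12M_2\sup_x\|\nabla^2h_u(x)\|$.
\end{corollary}

\begin{proof}
In the preceding proof, the realised value $y$ of $Y$ has $|y|\le c$ with probability $1-\alpha$. Moreover $\theta=\E h(t+V(\tilde Y-y))$, the expectation being over an independent copy $\tilde Y$ alone. Expand $h_u$ about $t$. The linear term has mean $-u'\nabla h(t)Vy$. The term of order $k$ has mean at most $\|\nabla^kh_u(t)\|\,\E|\tilde Y-y|^k/k!$ in absolute value. This last moment is convex and radial in $y$, hence nondecreasing in $|y|$. When $m=1$, the scalar $\E(\tilde Y-y)^k$ factors out, and has modulus at most $\E(Y+c)^k$. The $C^2$ case uses the second-order remainder in the same way.
\end{proof}

\begin{example}
Let $f_j(x)=x'B_jx+2b_j'x-k_j$, so that $h_j=f_j-\tr B_j$. Then $X_\vartheta$ comprises those $a$ for which
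\[
f_j(a)=\vartheta_j+\tr\{B_j(I-S)\}\qquad(1\le j\le m)
\]
for some $O\preceq S\preceq I$ of rank at most $m$. Put $B_u:=\sum u_jB_j$. With probability at least $1-\alpha$, for all $u$,
\[
u'\theta\le\max_{|a-t|\le c}f_u(a)-\tr B_u+\sum_{i\le\min(m,n)}\max\{\lambda_i(B_u),0\}.
\]
Checking a proposed value of $u'\theta$ against this bound is an instance of the inequality constrained problem solved in \cite{ACG}.
\end{example}

\begin{remark}
Gromov's waist theorem \cite{Gromov} gives the inequality of Theorem \ref{T:distance} for \textit{some} level set of a continuous $h$ with $m\le n$, without identifying the level. Inference needs the level $\theta$, and obtains it here by thickening the set. If $\|\nabla^2h_u\|\le\gamma|u|$ everywhere, then $|h-\theta|\le m\gamma/2$ on $X_\theta$, whatever the value of $n$.
\end{remark}

The first term in (\ref{E:scheffe}) describes the delta-method ellipsoid, based on $\Gamma_1(h)$. At degenerate points, $\Gamma_1(h)$ can overestimate $\Sigma$ by a factor of $d$, even when $h(t)$ is asymptotically normal (Example \ref{X:cubic}). The next two sections remove this loss.

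\section{Auxiliary results}\label{S:aux}

We return to problems in $\mathcal P_{m,d}$.

\subsection{Expectations}

For a tensor $T$ of order $j$, let $I_j(T)$ be its inner product with the $j$th Hermite tensor of $t-\mu$. We use the following standard facts \cite[Chapter 2]{NP}. Terms of different orders are uncorrelated. Next, $\E I_j(T)^2\le j!\,|T|^2$, with equality for symmetric $T$. For symmetric $T$ and $\tilde T$, we have $\partial_vI_j(T)=jI_{j-1}(T[v])$ and
\begin{equation}\label{E:product}
I_j(T)I_l(\tilde T)=\sum_{i=0}^{\min(j,l)}i!\binom ji\binom li I_{j+l-2i}(T\otimes_i\tilde T),
\end{equation}
where $\otimes_i$ contracts $i$ indices of $T$ with $i$ of $\tilde T$. Finally, each component of $h$ has the expansion
\begin{equation}\label{E:chaos}
h_b(t)=\theta_b+\sum_{j=1}^dI_j(T_{bj})/j!,\qquad T_{bj}:=\E\nabla^jh_b(t).
\end{equation}

The first part of the next lemma is the variance expansion of Houdr\'e and Kagan \cite{HK}.

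\begin{lemma}\label{L:means}
$\E W(t)=\Sigma$, while $\Sigma\preceq\E D(t)\preceq(2^d-1)\Sigma$.
\end{lemma}

\begin{proof}
Let $\Sigma_j$ be the covariance of the terms of order $j$ in (\ref{E:chaos}), so that $\Sigma=\sum_j\Sigma_j$. Differentiating gives $\E\Gamma_k(h)(t)=\sum_j\binom jk\Sigma_j$. Now use $\sum_{k\ge1}(-1)^{k-1}\binom jk=1$ and $\sum_{k\ge1}\binom jk=2^j-1$.
\end{proof}

\subsection{Dependence on position}

Put $p(\ell):=\exp(4\sqrt d\,\ell)$. The next lemma shows that $\delta$ controls both the nonlinearity of $h$ and the variation of $W$, and that the correction $\delta D$ cannot decay quickly.

\begin{lemma}\label{L:local}
Everywhere, $\delta\le\sqrt{dm}$, and $\delta>0$ unless $h$ is affine. Suppose that $D(a)=I$, put $\eta:=\delta(a)$, and let $|x-a|\le\ell$. Then $\|\nabla h(a)\|\le1$, and:
\begin{enumerate}
\item[(i)] $|h(x)-h(a)-\nabla h(a)(x-a)|\le\eta\,p(\ell)$;
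\item[(ii)] $\|W(x)-W(a)\|\le\eta\,p(\ell)$;
\item[(iii)] $\delta(x)D(x)\succeq\{\eta/p(\ell)\}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the Euclidean space of sequences $(T_1,\ldots,T_d)$, with $T_k$ a symmetric tensor of order $k$. Define linear maps $J(x):R^m\to\mathcal F$ and $\Lambda_v:\mathcal F\to\mathcal F$ by
\[
J(x)u:=\big(\nabla^kh_u(x)/\sqrt{k!}\big)_k,\qquad \Lambda_v(T_k)_k:=\big(\sqrt{k+1}\,T_{k+1}[v]\big)_k,
\]
with $T_{d+1}:=0$. Write $s:=\sqrt d$. The $\Lambda_v$ commute, $\|\Lambda_v\|\le s|v|$, and $\partial_vJ=\Lambda_vJ$. Also $D=J'J$ and $W=J'QJ$, where $Q$ multiplies $T_k$ by $(-1)^{k-1}$, while
\[
\delta=\max_{|w|=1}|\Lambda_wJD^{-1/2}|.
\]
Since $|JD^{-1/2}|=\sqrt m$, we have $\delta\le\sqrt{dm}$. If $\delta$ vanishes at a point, so do all derivatives of $h$ of order at least two, and $h$ is affine.

Now put $v:=x-a$. Then $\|J(a)\|=1$ and $J(x)=e^{\Lambda_v}J(a)$, whence
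\begin{equation}\label{E:jet}
\|J(x)-J(a)\|=\Big\|\int_0^1e^{z\Lambda_v}\Lambda_vJ(a)\,dz\Big\|\le\eta\ell e^{s\ell}.
\end{equation}
The first block of $J$ is the transposed Jacobian. So $\|\nabla h(a)\|\le1$, and integrating (\ref{E:jet}) along the segment bounds the left side of (i) by $\eta\ell^2e^{s\ell}$. The left side of (ii) is at most
\[
\|J(x)-J(a)\|\,(\|J(x)\|+\|J(a)\|)\le2\eta\ell e^{2s\ell}.
\]
Both bounds are at most $\eta p(\ell)$.

Finally, the singular values of $e^{\Lambda_v}$ lie in $[e^{-s\ell},e^{s\ell}]$, so that $e^{-2s\ell}I\preceq D(x)\preceq e^{2s\ell}I$. As $\Lambda_wJ(x)=e^{\Lambda_v}\Lambda_wJ(a)$, it follows that $\delta(x)\ge e^{-2s\ell}\eta$. This gives (iii).
\end{proof}

\subsection{Conserving the degrees of freedom}

The reduced form will have $r>m$ variables. The following lemma shows that the probability lost in their tails is repaid by a gain near the centre, however small the perturbation and however degenerate the linear part.

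\begin{lemma}\label{L:balance}
Let $r>m$, $C\ge1$ and $Y\sim\Nor(0,I_r)$. There is $K_0=K_0(m,r,d,\alpha,C)>0$ such that, with $b(\ell):=K_0/p(\ell)-Cp(\ell)^2$, the event
\begin{equation}\label{E:event}
GYY'G'\preceq c^2\{GG'+\eta\,b(|Y|)\,I\}
\end{equation}
has probability at least $1-\alpha$ for every $m\times r$ matrix $G$ and every $\eta>0$.
\end{lemma}

\begin{proof}
By the singular value decomposition, we may take
\[
G=(\diag(\sigma_1,\ldots,\sigma_m),O),\qquad\sigma_1\ge\cdots\ge\sigma_m\ge0.
\]
Split $Y$ into $\xi\in R^m$ and $\zeta\in R^{r-m}$. Put $\tau:=\min(1,\eta/\sigma_m^2)$, with $\tau:=1$ if $\sigma_m=0$, and
\[
\mathcal B_z:=\{x\in R^m:x_1^2+\cdots+x_{m-1}^2+x_m^2/(1+z)\le c^2\}\qquad(z\ge0).
\]
Thus $\Pr(\xi\in\mathcal B_0)=1-\alpha$. Let
\[
\kappa:=(\sqrt2-1)\operatorname{vol}(\mathcal B_0)\,(2\pi)^{-m/2}e^{-c^2}\Pr(|\zeta|\le1).
\]
Choose $\rho\ge\sqrt2\,c+1$ so large that
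\begin{equation}\label{E:rho}
mC\,\E\big\{p(c+|\zeta|)^2\,1(|\zeta|>\rho-c)\big\}\le\kappa,
\end{equation}
and put $K_0:=(C+1)p(\rho)^3$. Then $b\ge1$ on $[0,\rho]$. Since $\eta\ge\tau\sigma_m^2$,
\begin{equation}\label{E:inner}
\text{(\ref{E:event}) holds whenever $|Y|\le\rho$ and $\xi\in\mathcal B_\tau$.}
\end{equation}

\textit{Gain.} By (\ref{E:inner}), the event holds if $\xi\in\mathcal B_\tau\setminus\mathcal B_0$ and $|\zeta|\le1$. This shell lies in the ball of radius $\sqrt2\,c$, and its volume is $(\sqrt{1+\tau}-1)\operatorname{vol}(\mathcal B_0)\ge(\sqrt2-1)\tau\operatorname{vol}(\mathcal B_0)$. So the probability that (\ref{E:event}) holds with $\xi\notin\mathcal B_0$ is at least $\kappa\tau$.

\textit{Loss.} Suppose that (\ref{E:event}) fails with $\xi\in\mathcal B_0$. By (\ref{E:inner}), $|\zeta|>\rho-c$. Condition on $\zeta$, and put $z:=\tau Cp(c+|\zeta|)^2$. If $z<1$, then $\tau<1$, so that $\eta I\preceq\tau GG'$ and
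\[
GG'+\eta\,b(|Y|)I\succeq(1-z)GG'.
\]
Failure then requires $c^2(1-z)<|\xi|^2\le c^2$. Rescaling the normal density gives
\[
\Pr\{|\xi|^2\le c^2(1-z)\}\ge(1-z)^{m/2}\Pr(|\xi|^2\le c^2),
\]
so the conditional probability of such a failure is at most $1-(1-z)^{m/2}\le mz$. If $z\ge1$, the bound $mz$ is trivial. By (\ref{E:rho}), the probability that (\ref{E:event}) fails with $\xi\in\mathcal B_0$ is at most $\kappa\tau$.

The gain is therefore at least the loss.
\end{proof}

\section{Coverage and size of the corrected ellipsoid}\label{S:main}

We need three published results on a polynomial $g$ of degree at most $2d$ in $t\sim\Nor(\mu,I_n)$. None of their constants depends on $n$.
\begin{enumerate}
\item[(R1)] Hypercontractivity \cite[Section 2.8]{NP}: for each $q\ge1$, $(\E|g|^q)^{1/q}\le C_{q,d}\,\E|g|$.
\item[(R2)] The lower moment bound of Lata{\l}a \cite{Latala}, as extended in \cite[Theorem 1.3]{AW}: if $\gamma$ is the operator norm of an unfolding of $\E\nabla^jg$, $j\ge2$, then $q\gamma\le C_d(\E|g-\E g|^q)^{1/q}$ for all $q\ge2$.
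\item[(R3)] Chatterjee's inequality \cite{Chatterjee}: the total variation distance from the law of a nonconstant $g$ to the normal law with the same mean and variance is at most $2\sqrt5\,(\E|\nabla g|^4\,\E\|\nabla^2g\|^4)^{1/4}/\operatorname{var}g$.
\end{enumerate}

\begin{theorem}\label{T:main}
There is a constant $K=K(m,d,\alpha)\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] For every problem in $\mathcal P_{m,d}$,
\[
\Pr\{\theta\in\mathcal E_K(t)\}\ge1-\alpha,
\]
with equality if $f$ is affine.
\item[(b)] For every problem in $\mathcal P_{m,d}$,
\[
\Sigma\preceq\E\widehat\Sigma_K(t)\preceq(1+2^dK\sqrt{dm})\,\Sigma.
\]
\item[(c)] Along any sequence of problems in $\mathcal P_{m,d}$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\Sigma^{-1/2}(h(t)-\theta)\to\Nor(0,I_m)$ in law;
\item[(2)] $\delta(t)\to0$ in probability;
\item[(3)] $\Sigma^{-1/2}\widehat\Sigma_K(t)\Sigma^{-1/2}\to I_m$ in probability.
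\end{enumerate}
When they hold, $\mathcal E_K(t)$ is asymptotically the oracle ellipsoid, and its coverage tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $f$ is affine, $\widehat\Sigma_K=\Sigma$ and $h(t)$ is normal. Otherwise, put $r:=m(m+3)/2$. Apply Theorem \ref{T:reduce} to the map whose components are those of $h$, together with the upper triangle of $(h-\theta)(h-\theta)'-W$. By Lemma \ref{L:means}, almost every $(a,V)$ satisfies
\begin{equation}\label{E:two}
\E h(x)=\theta,\qquad\E(h(x)-\theta)(h(x)-\theta)'=\E W(x),
\end{equation}
where $x:=a+VY$ and expectations are now over $Y$ alone. It suffices to prove that $\Pr\{\theta\in\mathcal E_K(x)\}\ge1-\alpha$ for each such pair.

Fix one. By Proposition \ref{P:affine}, we may suppose that $D(a)=I$. Put
\[
\eta:=\delta(a)>0,\qquad G:=\nabla h(a)V,\qquad P:=p(|Y|).
\]
Then $\|G\|\le1$, $P\ge\max(1,|Y|)$, and Lemma \ref{L:local} applies with $\ell=|Y|$. Let $e:=h(x)-\theta-GY$. Part (i) of that lemma, and the first identity in (\ref{E:two}), give $|h(a)-\theta|\le\eta\,\E P$ and hence $|e|\le2\eta P\,\E P$. Using $\eta\le\sqrt{dm}$,
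\begin{equation}\label{E:square}
\|(h(x)-\theta)(h(x)-\theta)'-GYY'G'\|\le2|Y||e|+|e|^2\le C_1\eta P^2,
\end{equation}
where $C_1:=8\sqrt{dm}\,(\E P)^2$.

Average (\ref{E:square}) and use the second identity in (\ref{E:two}). This gives $\E W(x)\succeq GG'-C_1\eta(\E P^2)I$. By Lemma \ref{L:local}(ii), $\|W(x)-\E W(x)\|\le\eta(P+\E P)$. Therefore
\begin{equation}\label{E:Wlower}
W(x)\succeq GG'-C_2\eta P^2I,\qquad C_2:=C_1\E P^2+\E P+1.
\end{equation}

Take $K_0$ from Lemma \ref{L:balance}, with $C:=C_2+C_1/c^2$. It depends only on $m$, $d$ and $\alpha$. On the event (\ref{E:event}), we obtain from (\ref{E:square}), (\ref{E:Wlower}) and Lemma \ref{L:local}(iii) that
\begin{align*}
(h(x)-\theta)(h(x)-\theta)'&\preceq c^2\{GG'-C_2\eta P^2I+(K_0\eta/P)I\}\\
&\preceq c^2\{W(x)+K_0\delta(x)D(x)\}.
\end{align*}
As $\delta D\succ O$, the choice $K:=K_0+1$ makes the inequality strict. Lemma \ref{L:balance} now gives (a).

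\medskip
(b) This follows from Lemma \ref{L:means} and $0\le\delta\le\sqrt{dm}$.

\medskip
(c) By Proposition \ref{P:affine}, take $\Sigma=I$ along the sequence. Then $|T_{bj}|^2\le d!$ in (\ref{E:chaos}). By Lemma \ref{L:means} and (R1), each moment of $h(t)-\theta$ and of $\tr D(t)$ is bounded.

\textit{(1) implies (2) and (3).} Let $\gamma$ be the largest operator norm of an unfolding of any $T_{bj}$, $j\ge2$. Under (1), $(\E|h_b(t)-\theta_b|^q)^{1/q}$ converges to its standard normal value, which is at most $\sqrt q$. So (R2) gives $\limsup\gamma\le C_d/\sqrt q$ for every $q\ge2$. Thus $\gamma\to0$. Viewing a contraction as a matrix product,
\begin{equation}\label{E:contract}
|T_{bj}\otimes_iT_{\tilde bl}|\le\gamma\sqrt{d!}\qquad\text{whenever }1\le i\le\min(j,l)\text{ and }i<\max(j,l).
\end{equation}

Differentiate (\ref{E:chaos}) and apply (\ref{E:product}). Each entry of $\Gamma_k(h)(t)$ becomes a linear combination of terms $I_{j+l-2i}(T_{bj}\otimes_iT_{\tilde bl})$ with $i\ge k\ge1$. The number of terms and their coefficients are bounded in terms of $d$. Terms with $i=j=l$ are constant, and (\ref{E:contract}) applies to all others. So the variance of each entry tends to zero. By Lemma \ref{L:means}, $W(t)\to I$ in probability, and $D(t)\succeq\frac12I$ with probability tending to one.

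Next, let $B_{bk}$ be the $n\times n$ matrix of the quadratic form $v\mapsto|\nabla^k\partial_vh_b(t)|^2$, $k\ge1$. It has an expansion of the same kind, except that one uncontracted index of each factor is left free, to label the row and the column. Every term therefore has $1\le i<\min(j,l)$. Summing second moments over rows and columns, (\ref{E:contract}) gives $\E|B_{bk}|^2\to0$. Since
\[
\delta(t)^2\le\|D(t)^{-1}\|\sum_{b,k}\|B_{bk}\|,
\]
(2) follows. As $D(t)$ is bounded in probability, so does (3).

\textit{(3) implies (2).} We have $|\tr\widehat\Sigma_K|\le(1+K\sqrt{dm})\tr D$. So $\tr\widehat\Sigma_K(t)$ is uniformly integrable, and (3) gives
\[
K\,\E\{\delta(t)\tr D(t)\}=\E\tr\widehat\Sigma_K(t)-m\to0.
\]
By the same inequality and (3), $\tr D(t)$ is bounded away from zero in probability. Hence (2) holds.

\textit{(2) implies (1).} For each unit vector $u$, the definitions of $D$ and $\delta$ give $|\nabla h_u|^2\le u'Du$ and $\|\nabla^2h_u\|^2\le\delta^2u'Du$. Since $\delta$ is bounded, $\E|\nabla h_u(t)|^4$ is bounded and $\E\|\nabla^2h_u(t)\|^4\to0$. By (R3), $u'(h(t)-\theta)\to\Nor(0,1)$ in law. The Cram\'er--Wold theorem gives (1).

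The final assertion follows from (1) and (3).
\end{proof}

\begin{remark}
Part (c) covers regular points as the noise tends to zero. It equally covers sequences with $\nabla f(\mu)=O$, in which normality comes from the number of variables. The user need not know which regime applies, since the observable $\delta(t)$ detects both. For an estimator lying in a single Wiener chaos, the related equivalence between normality and a negligible Hessian is due to Nourdin, Peccati and Reinert \cite{NPR}.
\end{remark}

\section{Stability of the calibration}\label{S:stable}

Theorem \ref{T:main}(a) is unaffected by any change in the form of the constraints. We now vary the sampling assumptions too, keeping the same $K$.

\subsection{Unknown covariance}

\begin{theorem}\label{T:unknown}
Let $t\sim\Nor(\mu,\Omega)$ with $\Omega\succ O$ unknown. Let $h:R^n\to R^m$ be a known irredundant polynomial of degree at most $d$, and put $\theta:=\E h(t)$. Suppose that $0\le\varepsilon\le1$, and that an estimate $\widehat\Omega\succ O$, possibly dependent on $t$, satisfies
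\[
\Pr\{(1+\varepsilon)^{-1}\Omega\preceq\widehat\Omega\preceq(1+\varepsilon)\Omega\}\ge1-\beta.
\]
Compute $\widehat W$, $\widehat D$ and $\hat\delta$ from $h$ as in Definition \ref{D:ellipsoid}, using $\widehat\Omega$. Then the ellipsoid in which $\widehat W+4^dK(\hat\delta+\varepsilon)\widehat D$ replaces $\widehat\Sigma_K$ covers $\theta$ with probability at least $1-\alpha-\beta$.
\end{theorem}

\begin{proof}
Put $\lambda:=1+\varepsilon$. On the stated event, $\lambda^{-k}\widehat\Gamma_k\preceq\Gamma_k\preceq\lambda^k\widehat\Gamma_k$. Hence
\[
W\preceq\widehat W+(\lambda^d-1)\widehat D,\qquad D\preceq\lambda^d\widehat D,\qquad\delta\le\lambda^d\hat\delta.
\]
Since $\lambda^d-1\le2^d\varepsilon$ and $\lambda^{2d}\le4^d$, the ellipsoid then contains $\mathcal E_K(t)$, formed with the true $\Omega$. By Lemma \ref{L:unbiased}, Theorem \ref{T:main}(a) applies to the latter.
\end{proof}

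\begin{example}
Let $t$ stack $N$ independent observations from a $q$-variate normal law with unknown mean and covariance. For $N$ large enough, any polynomial in these parameters has an unbiased polynomial estimator, namely a $U$-statistic. Examples are the tetrads of factor analysis and other minors of the covariance matrix. The eigenvalues of the sample covariance relative to the true one have a parameter-free law, so valid pairs $(\varepsilon,\beta)$ are known. Both can tend to zero when $q/N\to0$. Theorem \ref{T:unknown} thus gives finite-sample inference for these constraints, at singular points as elsewhere.
\end{example}

\subsection{Non-normal data}

\begin{theorem}\label{T:asymptotic}
Fix $n$. Let $t_N$ and $\widehat\Omega_N\succ O$ be estimates such that, for nonrandom $\mu_N$ and $\Omega_N\succ O$,
\[
\Omega_N^{-1/2}(t_N-\mu_N)\to\Nor(0,I_n),\qquad\Omega_N^{-1/2}\widehat\Omega_N\Omega_N^{-1/2}\to I_n,
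\]
in law and in probability respectively. Let $f_N:R^n\to R^m$ be \textbf{any} irredundant polynomial maps of degree at most $d$. Form $h$ and $\mathcal E_K$ from $f_N$ and $\widehat\Omega_N$. Then
\[
\liminf_{N\to\infty}\Pr\{f_N(\mu_N)\in\mathcal E_K(t_N)\}\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{P:affine}, we may take $\mu_N=0$, $\Omega_N=I$ and $f_N(0)=0$, with the coefficient vectors of the components of $f_N$ orthonormal. Any subsequence then has a further subsequence along which $f_N\to f$. The limit has the same normalisation, and so is irredundant. The condition $0\in\mathcal E_K(t)$ is open in $(t,\Omega,f)$, because $h$, $W$, $D$ and $\delta$ are continuous in these arguments. The result follows from the portmanteau theorem and Theorem \ref{T:main}(a).
\end{proof}

\section{Discussion}\label{S:discussion}

The classical calibration is local: it linearises the constraints at $\mu$, and needs a separate analysis at each kind of singularity. The calibration given here is global. One formula serves for every parameter value, every dimension and every polynomial system of given size and degree. The instability described in \cite{ACG} remains in the constrained estimate, but it no longer threatens the level of the test.

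Our two constructions have different strengths. Theorem \ref{T:distance} and Corollary \ref{C:explicit} can be used as they stand, but may be conservative at degenerate points. Theorem \ref{T:main} removes that loss in every normal regime. Its constant is determined by (\ref{E:rho}), but this value is much too large for practical use. Note also that its benchmark is the oracle ellipsoid of the unbiased estimator. We do not claim optimality among all confidence regions.

Two questions remain.
\begin{enumerate}
\item What is the least valid $K$, and can $\delta$ be replaced by $\delta^2$?
\item Does Theorem \ref{T:asymptotic} have a version in which $n$ grows freely?
\end{enumerate}
For the first, the proof of Theorem \ref{T:main}(a) leaves a problem in $m(m+3)/2$ variables, which could be studied numerically. Our bounds also ignore the cancellation of odd terms. For the second, the normal theory is already free of $n$. What is missing is a joint invariance principle for $h$, $W$, $D$ and $\delta$.

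\begin{thebibliography}{99}
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \textit{Probab. Theory Related Fields}, 162:531--586, 2015.
\bibitem{ACG} C. J. Albers, F. Critchley and J. Gower. Explicit minimisation of a convex quadratic under a general quadratic constraint: a global, analytic approach. arXiv:1707.06467, 2017.
\bibitem{AM} I. Andrews and A. Mikusheva. A geometric approach to nonlinear econometric models. \textit{Econometrica}, 84:1249--1264, 2016.
\bibitem{BN} X. Bei and M. Navjeevan. Inference under first-order degeneracy. arXiv:2602.07377, 2026.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields}, 143:1--40, 2009.
\bibitem{Chernoff} H. Chernoff. On the distribution of the likelihood ratio. \textit{Ann. Math. Statist.}, 25:573--578, 1954.
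\bibitem{Drton} M. Drton. Likelihood ratio tests and singularities. \textit{Ann. Statist.}, 37:979--1012, 2009.
\bibitem{DrtonXiao} M. Drton and H. Xiao. Wald tests of singular hypotheses. \textit{Bernoulli}, 22:38--59, 2016.
\bibitem{DRZ} J.-M. Dufour, E. Renault and V. Zinde-Walsh. Wald tests when restrictions are locally singular, arXiv:1312.0569; and A technical note on divergence of the Wald statistic, preprint, 2019.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \textit{Geom. Funct. Anal.}, 23:532--569, 2013.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \textit{Probab. Theory Related Fields}, 182:1035--1051, 2022. arXiv:2007.08200.
\bibitem{Gromov} M. Gromov. Isoperimetry of waists and concentration of maps. \textit{Geom. Funct. Anal.}, 13:178--215, 2003.
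\bibitem{HK} C. Houdr\'e and A. Kagan. Variance inequalities for functions of Gaussian variables. \textit{J. Theoret. Probab.}, 8:23--30, 1995.
\bibitem{Klartag} B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. \textit{J. Geom. Anal.}, 28:2008--2027, 2018. arXiv:1702.02315.
\bibitem{KSS} P. Kline, R. Saggio and M. S{\o}lvsten. Leave-out estimation of variance components. \textit{Econometrica}, 88:1859--1898, 2020.
\bibitem{KZ} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57:351--386, 2021.
\bibitem{Latala} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \textit{Ann. Probab.}, 34:2315--2331, 2006.
\bibitem{NP} I. Nourdin and G. Peccati. \textit{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
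\bibitem{NPR} I. Nourdin, G. Peccati and G. Reinert. Second order Poincar\'e inequalities and CLTs on Wiener space. \textit{J. Funct. Anal.}, 257:593--609, 2009.
\bibitem{SDL} N. Sturma, M. Drton and D. Leung. Testing many constraints in possibly irregular models using incomplete $U$-statistics. \textit{J. R. Stat. Soc. Ser. B}, 86:987--1012, 2024.
\end{thebibliography}

\appendix
\section{Two worked examples}

In both examples $\Omega=I$, $\alpha=0.05$ and $f$ is harmonic, so that $h=f$.

\begin{example}
This system is taken from \cite{DRZ}. Let $f(x)=(x_1x_2,x_1x_4,x_2x_3)'$. Almost surely, the null space of $\nabla f(t)$ is spanned by $(t_1,-t_2,t_3,-t_4)'$. Also $f(t)=\frac12\nabla f(t)t$. The ordinary Wald statistic for $\theta=0$ is the squared length of the part of $t/2$ orthogonal to that null space, namely
\[
(t_1^2+t_3^2)(t_2^2+t_4^2)/|t|^2.
\]
At $\mu=(0,0,s,s)'$ the hypothesis is true, yet this statistic grows like $s^2/2$. The coverage of the Wald ellipsoid therefore tends to zero as $s\to\infty$.

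Here $m=3$, $c^2\approx7.815$ and $\|\nabla^2f_u\|\le|u|$. By Corollary \ref{C:explicit}, the set of points within distance $(3+c^2)/2<5.41$ of the same ellipsoid has coverage at least $0.95$ for every $\mu$. This margin stays fixed, while two of the axes grow in proportion to $s$.
\end{example}

\begin{example}\label{X:cubic}
Let $n=3q$ and $f(x)=\sum_{i=1}^qx_{i1}x_{i2}x_{i3}$, the total effect along $q$ disjoint paths with three links each. Write $t_i\in R^3$ for the $i$th block of $t$. The Hessian is block diagonal, its $i$th block having trace zero and squared Euclidean norm $2|t_i|^2$. Hence $\|\nabla^2f(t)\|\le(2/\sqrt3)\max_i|t_i|$, while $\|\nabla^3f\|=2/\sqrt3$. By Corollary \ref{C:explicit},
\[
f(t)\pm\big\{1.96\,|\nabla f(t)|+2.80\max_i|t_i|+2.59\big\}
\]
is a $95\%$ confidence interval for every $q$ and every $\mu$.

Take $\mu=0$ and let $q\to\infty$. Then $\Sigma=q$, and $f(t)$ is asymptotically normal. Projecting the $\chi^2_n$ confidence ball for $\mu$ gives an interval whose length is of order $q^{3/2}$. The interval above has half-length asymptotic to $1.96\sqrt{3q}$. For the corrected Wald interval,
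\[
W=|\nabla f(t)|^2-|t|^2+q,\qquad D=|\nabla f(t)|^2+|t|^2+q,\qquad\delta^2=\frac{1+\|\nabla^2f(t)\|^2}{D}.
\]
In probability, $W/q\to1$, $D/q\to7$ and $\delta^2=O(q^{-1}\log q)$. Its half-length is therefore asymptotic to the oracle value $1.96\sqrt q$, as Theorem \ref{T:main}(c) requires.
\end{example}

\end{document}
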